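# Conditional Superpolynomial Lower Bounds for Minimizing a Sum of Euclidean Norms in the Real-Number Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratically convergent methods are known for minimizing a sum of Euclidean norms (MSN). We ask whether optimality can be decided exactly in a number of real arithmetic operations and comparisons that is polynomial in the dimensions. We prove that it cannot, even for one facility in the plane, under any one of three unproved hypotheses: the Shub–Smale hypothesis on factorials, their τ-conjecture, or the hardness of factoring very unbalanced RSA moduli. For the general MSN problem, the lower bound persists when sums of square roots can be compared by an oracle, provided that planted quadratic systems over large prime fields are pseudorandom. Under the same respective hypotheses, second-order cone and semidefinite feasibility have no polynomial algorithm in the Blum–Shub–Smale model. Both proofs examine the hypersurface of instances at which strict complementarity fails.

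**Key Words.** Sum of norms, strict complementarity, real-number complexity, semidefinite feasibility, lower bounds.

## 1. Introduction

Let $a_1,\dots,a_m\in\Re^d$ and let $A_1,\dots,A_m$ be $n\times d$ matrices. The MSN problem is

$$f^*=\min_{x\in\Re^n}f(x),\qquad f(x)=\sum_{i=1}^m\|a_i-A_i^Tx\|.\tag{1}$$

Its best known special case is the Euclidean single-facility location (ESFL) problem, in which

$$f(x)=\sum_{i=1}^m\omega_i\|x-c_i\|,\qquad \omega_i>0.\tag{2}$$

We study two decision questions.

(Q1) Is a given point $\bar x$ optimal?

(Q2) Is $f^*$ at least a given number?

Interior-point methods approximate (1) in polynomial time, and (2) in nearly linear time; see Refs. 1–2. Overton (Ref. 3) obtained quadratic convergence under strict complementarity. Zhou, Toh, and Sun (Ref. 4) removed that assumption, and their method converges quadratically on every noncollinear ESFL instance.

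The step beyond quadratic convergence is finite termination. A minimizer need not be expressible by radicals (Ref. 5). However, by quantifier elimination, (Q1) and (Q2) can be answered in a number of arithmetic operations and comparisons that depends only on the dimensions. Can that number be polynomial?

For linear programming, this is Smale's ninth problem (Ref. 6), for which a recent preprint reports a positive solution (Ref. 7). For semidefinite programming, Ramana (Ref. 8) proved that feasibility lies in $\mathrm{NP}_\Re\cap\mathrm{coNP}_\Re$ in the Blum–Shub–Smale (BSS) model of Ref. 9. Porkolab and Khachiyan (Ref. 10) gave polynomial bounds when the number of constraints or the matrix order is fixed. To our knowledge, the general question has remained open for semidefinite and second-order cone programs.

We give a conditional negative answer.

(i) Assume any one of the hypotheses (H1)–(H3) of Section 3, which concern factorials, integer roots, and unbalanced factoring. Then neither (Q1) nor (Q2) has a polynomial BSS algorithm, even for the planar ESFL problem (Theorem 3.1).

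(ii) Assume hypothesis (H4) of Section 4, which concerns quadratic systems over large prime fields. Then, for problem (1), this remains true for machines with an oracle that compares sums of square roots (Theorem 4.1).

(iii) Under the respective hypotheses, both lower bounds extend to convex quadratic, second-order cone, and semidefinite feasibility (Theorem 6.1).

An unconditional proof of these bounds would show that $\mathrm P_\Re\ne\mathrm{NP}_\Re$. Throughout, numbers are indivisible objects: an algorithm cannot round them or read their digits, numerators, or denominators. The oracle in (ii) returns only a sign. We claim nothing about the bit model or about machines that store and nest square roots.

The reason for the lower bounds is as follows. An exact algorithm must detect the boundary between positive and negative instances. For the instances of (Q1) used here, strict complementarity fails on that boundary. The boundary is a small piece of an algebraic hypersurface, and a polynomial that vanishes on the piece vanishes on the whole hypersurface. The remaining pieces encode nonconvex problems.

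The principle that a decision procedure computes a multiple of the equation of its boundary is classical; see Ref. 11. Shub (Ref. 12) and Shub and Smale (Ref. 13) applied it to the complex Nullstellensatz. The product over sign choices in Section 3 is of the kind studied by Nie, Parrilo, and Sturmfels (Ref. 14). The link between short circuits and factoring appears in Ref. 15. Our use of lattice reduction follows the idea of Lagarias and Odlyzko (Ref. 16). What we add is that convex problems already force these hard computations, even with the oracle.

Known reductions from circuit comparison and square-root comparison to semidefinite feasibility (Refs. 17–18) concern the bit model. They give no such lower bound, because for integer data both source problems take a number of unit-cost operations polynomial in the bit length. For square roots, this is due to Tiwari (Ref. 19).

Section 2 replaces algorithms by finite families of sign tests. Sections 3 and 4 treat the ESFL problem and the general MSN problem. Section 5 gives a version with finite accuracy, Section 6 treats conic feasibility, and Section 7 concludes.

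Vectors are columns, and semicolons denote column concatenation. We write $e_r$ for the vector of $r$ ones and $\mathbb F_p$ for the field with $p$ elements. For an integer or a polynomial $g\in\mathbb Z[t]$, let $\tau(g)$ be the least number of additions, subtractions, and multiplications that produce $g$ from $1$ and $t$. We use the Schwartz–Zippel bound: a nonzero polynomial of degree $D$ vanishes with probability at most $D/N$ when its variables are drawn independently and uniformly from sets of size at least $N$.

## 2. Reformulation

A *machine* is a BSS machine over $\Re$. It performs $+,-,\times,/$ and comparisons at unit cost, and it may use finitely many real constants. An *oracle machine* may also obtain, in $r$ steps, the sign of

$$\sum_{l=1}^r g_l\sqrt{u_l}$$

for stored numbers $g_l$ and $u_l\ge0$.

We handle the constants in the standard way (Ref. 9). The field that they generate has the form $\mathbb Q(\xi)(\theta)$, where $\xi$ is a finite list of algebraically independent numbers and $\theta$ is integral over $\mathbb Z[\xi]$. Let $\nu$ be the degree of $\theta$, and put

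$$\mathcal O=\mathbb Z[\xi,\theta]\subset\Re .$$

This ring is free over $\mathbb Z[\xi]$ with basis $1,\theta,\dots,\theta^{\nu-1}$. Every machine constant is a quotient of two of its elements. Constants in the $O(\cdot)$ notation may depend on the machine.

A *circuit* computes polynomials in $\mathcal O[z]$ from $1,\xi,\theta$ and the variables $z$, using $+,-,\times$. Its *size* is the number of variables plus the number of operations. Viewed as an integer polynomial in $\xi,\theta,z$, anything computed by a circuit of size $T$ has degree at most $2^T$. The absolute values of its coefficients sum to at most $2^{2^T}$.

**Definition 2.1.** An *arithmetic test* of size $T$ is a polynomial computed by a circuit of size at most $T$. A *radical test* of size $T$ is a function

$$F=\sum_{l=1}^r g_l\sqrt{|u_l|},\qquad r\le T,\tag{3}$$

where one circuit of size at most $T$ computes all $g_l$ and $u_l$. A family of tests *separates* sets $S^+,S^-\subset\Re^N$ if, for all rational points $z^+\in S^+$ and $z^-\in S^-$, some test has different signs at $z^+$ and $z^-$.

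Signs take the values $-1,0,1$. Tests are continuous, and there are finitely many of each size.

**Lemma 2.1.** Suppose that a machine distinguishes the rational points of $S^+$ from those of $S^-$ within $T\ge N$ steps. Then the arithmetic tests of size $O(T)$ separate these sets. For an oracle machine, the same holds with radical tests.

**Proof.** Along a computation path, represent each register by a numerator and a denominator in $\mathcal O[z]$. Each arithmetic step costs at most four circuit operations. The denominators are nonzero at every input following that path. A comparison is determined by the sign of a numerator times a denominator.

For an oracle call, write $g_l=g_l'/g_l''$ and $u_l=u_l'/u_l''$. Multiplication by the positive number $\prod_j(g_j''u_j'')^2$ turns the $l$th term into

$$g_l'g_l''\Big(\prod_{j\ne l}(g_j''u_j'')^2\Big)\sqrt{|u_l'(u_l'')^3|}.$$

Using partial products, all these expressions take $O(r)$ additional operations. By induction on the steps, two inputs with the same signs for all tests of size $O(T)$ follow the same path. □

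**Lemma 2.2.** Suppose that a finite family of tests separates the open sets $S^+$ and $S^-$. Let $V$ be a nonempty open subset of a Euclidean space, and let

$$\varphi:V\to\overline{S^+}\cap\overline{S^-}$$

be continuous. Then there are a test $F$ and an open ball $V'\subset V$ such that, for every $v\in V'$, the function $F$ vanishes at $\varphi(v)$ but on no neighborhood of $\varphi(v)$.

**Proof.** For each test $F$, the set

$$Z_F=\{v\in V: F(\varphi(v))=0,\ \varphi(v)\in\overline{\{F\ne0\}}\}$$

is closed in $V$. If $v$ belongs to none of these sets, then all tests have constant signs near $\varphi(v)$. This is impossible, since every neighborhood of $\varphi(v)$ contains rational points of both $S^+$ and $S^-$. Thus finitely many closed sets $Z_F$ cover $V$, and one of them has nonempty interior. □

**Lemma 2.3.** Let $h_1,\dots,h_k\in\mathbb Z[v]$ be positive on an open ball $V'$. Suppose that no nonempty subproduct of them is a square in $\Re(v)$. Then the substitution $\rho_j=\sqrt{h_j}$ embeds

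$$\mathcal O[v,\rho]/(\rho_1^2-h_1,\dots,\rho_k^2-h_k)$$

in the integral domain of real analytic functions on $V'$.

**Proof.** The quotient is spanned over $\mathcal O[v]$ by the $2^k$ squarefree monomials in $\rho$. By Kummer theory, $\Re(v)(\sqrt{h_1},\dots,\sqrt{h_k})$ has degree $2^k$ over $\Re(v)$. Hence the images of these monomials are linearly independent. □

## 3. ESFL Problem

Let $k\ge2$. Let $\alpha_1,\dots,\alpha_k$ be distinct positive numbers, and let $w_1,\dots,w_k,t$ be positive. Define

$$\Lambda(\alpha,w)=\sum_{j=1}^k w_j\sqrt{1+\alpha_j^2},\qquad S_k^\pm=\{[\alpha;w;t]:\pm(t-\Lambda(\alpha,w))>0\}.\tag{4}$$

**Lemma 3.1.** The sets $S_k^+$ and $S_k^-$ can be distinguished with $O(k)$ operations and one planar ESFL instance of either of the following kinds:

(i) (Q1), with $2k+1$ points and with $\bar x$ equal to one of them;

(ii) (Q2), with $2k$ points and unit weights.

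**Proof.** (i) By the subgradient condition, $c_i$ minimizes (2) if and only if

$$\omega_i\ge\Big\|\sum_{j\ne i}\omega_j\frac{c_i-c_j}{\|c_i-c_j\|}\Big\|.\tag{5}$$

Put weight $2t$ at the origin, and weight $w_j(1+\alpha_j^2)$ at each of the points $[1;\pm\alpha_j]$. At the origin, (5) reads $t\ge\Lambda(\alpha,w)$.

(ii) Put unit weights at the points $\pm w_j[1;\alpha_j]$. The function $f$ is convex and even, so $f^*=f(0)=2\Lambda(\alpha,w)$. Ask whether $f^*\ge2t$. □

Equality in (5) is the condition for failure of strict complementarity in Proposition 5.2 of Ref. 4. To describe the hypersurface on which it lies, define

$$P_k(\alpha,w,t)=\prod_{\sigma\in\{-1,1\}^k}\Big(t-\sum_{j=1}^k\sigma_jw_j\sqrt{1+\alpha_j^2}\Big).\tag{6}$$

This is an integer polynomial, monic of degree $2^k$ in $t$.

**Lemma 3.2.** Let $Q\in\mathcal O[\alpha,w,t]$. If $Q(\alpha,w,\Lambda(\alpha,w))=0$ on an open ball, then $P_k$ divides $Q$.

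**Proof.** The polynomials $1+\alpha_j^2$ are distinct and irreducible over $\Re$, so Lemma 2.3 applies. In the quotient ring of that lemma, $\sum_jw_j\rho_j$ is a root of $Q$. Changing the signs of the $\rho_j$ gives automorphisms that fix the coefficients of $Q$. Thus $Q$ vanishes at all $2^k$ distinct roots of $P_k$. Its remainder on division by $P_k$ is therefore zero. □

**Proposition 3.1.** Suppose that a circuit of size $T$ computes a nonzero multiple $Q$ of $P_k$. Put $K=\lfloor2^{k/2-1}\rfloor$. Then:

(i) some nonzero $g\in\mathbb Z[t]$ with $\tau(g)=O(T^2)$ has at least $2^k$ distinct integer roots;

(ii) some nonzero integer multiple $M$ of $K!$ has $\tau(M)=O(T^2)$.

**Proof.** Introduce variables $s_j,x_j$ and substitute

$$\alpha_j=\frac{s_j^2-1}{2s_j},\qquad w_j=\frac{2s_jx_j}{s_j^2+1}.\tag{7}$$

These $2k$ rational functions are algebraically independent, so $Q$ remains nonzero. Since $w_j^2(1+\alpha_j^2)=x_j^2$, the polynomial $P_k$ becomes

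$$\prod_{\sigma\in\{-1,1\}^k}(t-\sigma^Tx).\tag{8}$$

Carry numerators and denominators through the circuit. The denominators do not involve $t$. We obtain a circuit of size $O(T)$ for a nonzero element of $\mathcal O[s,x,t]$ that vanishes at $t=\sigma^Tx$ for every $\sigma$.

Next, represent each intermediate polynomial by its $\nu$ coordinates in the basis $1,\theta,\dots,\theta^{\nu-1}$, and regard $\xi$ as a list of variables. This multiplies the size by a constant. Every coordinate of the output vanishes at $t=\sigma^Tx$, and at least one is nonzero. Call it $R$. Then $R\in\mathbb Z[\xi,s,x,t]$ has a circuit of size $O(T)$ whose only constant is $1$. It is divisible by the monic polynomial (8) in this ring.

Let $N=2^{CT}$, where $C$ is a sufficiently large integer. Any assignment of integers from $\{1,\dots,N\}$ to the $O(T)$ variables can be generated in $O(T^2)$ operations.

(i) Multiply the leading coefficient of $R$ in $t$ by all the forms $(\sigma-\sigma')^Tx$ with $\sigma\ne\sigma'$. The product is nonzero and has degree less than $N$. Choose values of $\xi,s,x$ in $\{1,\dots,N\}$ at which it does not vanish. The resulting specialization of $R$ is the required $g$.

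(ii) Draw all variables independently and uniformly from $\{1,\dots,N\}$. The probability that $R=0$ is at most $1/4$.

Let $p\le K$ be an odd prime. If $[x;t]$ is exactly uniform modulo $p$, then the $2^k$ forms $t-\sigma^Tx$ are uniform and pairwise independent. The number that vanish has mean $2^k/p$ and variance at most its mean. By the Chebyshev inequality, none vanishes with probability at most $p/2^k$.

The actual distribution of $[x;t]$ modulo $p$ is within total variation distance $(k+1)p/N$ of uniform. Hence the probability that some odd prime $p\le K$ fails to divide (8) is at most

$$K^2/2^k+(k+1)K^2/N\le1/2.$$

Thus $R$ takes a nonzero value $R_0$ that is divisible by every odd prime up to $K$. Every prime has exponent less than $2^k$ in $K!$. So we may take $M=(2R_0)^{2^k}$, which requires $k+1$ further operations. □

We now state the hypotheses of this section.

(H1) There is no constant $c$ such that, for all large $N$, some nonzero multiple $M$ of $N!$ satisfies $\tau(M)\le(\log N)^c$.

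(H2) There is a constant $c$ such that every nonzero $g\in\mathbb Z[t]$ has at most $(1+\tau(g))^c$ distinct integer roots.

(H3) For every integer $c\ge1$, no polynomial-size family of Boolean circuits factors $pq$ with probability at least $1/2$ for all large $k$. Here $p$ and $q$ are independent random primes with $k$ and $k^c$ bits.

Hypotheses (H1) and (H2) are due to Shub and Smale (Ref. 13). The second is the τ-conjecture, the fourth problem in Ref. 6. Hypothesis (H3) is an asymptotic form of the assumption behind unbalanced RSA (Ref. 20).

**Lemma 3.3.** (H3) implies (H1).

**Proof.** Suppose that (H1) fails. Then, for some integer $a$ and all large $k$, a nonzero multiple $M$ of $(2^k)!$ has $\tau(M)\le k^a$. This integer has at most $2^{k^a}$ prime factors. So a random prime $q$ with $k^{a+1}$ bits divides $M$ with probability tending to zero, whereas every $k$-bit prime $p$ divides $M$. Evaluate $M$ modulo $pq$ and compute its greatest common divisor with $pq$. This gives $p$ with probability tending to one. □

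**Theorem 3.1.** Assume one of (H1), (H2), (H3). Then no machine answers (Q1) for the planar ESFL problem in a number of steps polynomial in $m$. The same holds for (Q2), even with unit weights. Under (H2), each question requires $2^{\Omega(m)}$ steps in the worst case on instances with at most $m$ points.

**Proof.** Suppose that a machine takes at most $T_0$ steps on the instances of Lemma 3.1. By Lemma 2.1, the arithmetic tests of size $T=O(T_0+k)$ separate $S_k^+$ and $S_k^-$. Apply Lemma 2.2 with

$$\varphi(\alpha,w)=[\alpha;w;\Lambda(\alpha,w)].$$

By Lemma 3.2, one of these tests is a nonzero multiple of $P_k$.

If $T_0$ is polynomial in $k$, Proposition 3.1(ii) with $k=2\lceil\log_2N\rceil+2$ contradicts (H1). By Lemma 3.3, it also contradicts (H3). Under (H2), Proposition 3.1(i) gives $T=2^{\Omega(k)}$. □

**Remark 3.1.** If all $\alpha_j=3/4$, then $P_k(\alpha,w,0)=0$ exactly when the numbers $w_j$ can be partitioned into two sets of equal sum. This explains the hardness but does not prove NP-hardness, since a multiple of $P_k$ may have additional zeros. Proposition 3.1 does not require any control over those zeros.

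## 4. General MSN Problem

The obstacle in Section 3 is the comparison of sums of square roots. An oracle machine removes it. Such a machine can compare values of $f$ exactly, and it can check (5) after squaring. We now show that the general problem (1) contains a second obstacle.

Consider $k+1$ polynomials $q_0,\dots,q_k$ of degree at most two in $k$ variables over $\mathbb F_p$. In a *random system*, all coefficients are independent and uniform. In a *planted system*, the nonconstant coefficients and a point $\bar y\in\mathbb F_p^k$ are independent and uniform. The constant terms are then chosen so that every $q_i(\bar y)=0$.

(H4) For every integer $c\ge1$, no polynomial-size family of Boolean circuits distinguishes planted from random systems with advantage at least $1/2$ for all large $k$. Here $p$ is a random prime with $k^c$ bits and is part of the input.

The advantage is the difference between the two acceptance probabilities. Pseudorandomness of quadratic systems is a familiar cryptographic assumption; see Ref. 21. It is usually stated over small fields, and we need the large-field version above.

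Let $k\ge2$. For $0\le i\le k$ and $1\le j\le k$, define

$$\ell_{ij}(y)=y_j+\sum_{l=j+1}^ku_{ijl}y_l+u_{ij0},\qquad h_i(y)=\sum_{j=1}^k\eta_{ij}^2\ell_{ij}(y)^2.\tag{9}$$

Let $z=[\eta;u;\rho]$, where all $\eta_{ij}$ and $\rho_i$ are positive. These data define ellipsoids

$$E_i=\{y\in\Re^k:h_i(y)\le\rho_i^2\},\qquad i=0,\dots,k.\tag{10}$$

Let $\mathcal E_k^+$ be the set of $z$ for which their interiors have a common point. Let $\mathcal E_k^-$ be the set of $z$ for which the ellipsoids have no common point. Both sets are open.

**Lemma 4.1.** In $O(k^4)$ operations, one can construct an instance of (1) with $m=k+2$, $d=k$, and $n=k^2$ for which the following are equivalent:

(i) the ellipsoids (10) have a common point;

(ii) $x=0$ is optimal;

(iii) $f^*\ge1$.

**Proof.** By inverting triangular matrices, write $E_i=\{c_i+B_ib:\|b\|\le1\}$. For $x=[x_1;\dots;x_k]$ with $x_i\in\Re^k$, put $x_0=-\sum_{i=1}^kx_i$ and

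$$f(x)=\sum_{i=0}^k\|B_i^Tx_i\|+\Big|1+\sum_{i=0}^kc_i^Tx_i\Big|.\tag{11}$$

Near the origin, $f-1$ is the support function of the compact convex set

$$\{[y^1-y^0;\dots;y^k-y^0]:y^i\in E_i\}.$$

A support function is nonnegative near the origin exactly when the set contains zero. Since $f$ is convex and $f(0)=1$, the three statements are equivalent. □

Let $V$ be the set of $v=[y;\eta;u]$ such that $\eta>0$ and zero is interior to the convex hull of $\nabla h_0(y),\dots,\nabla h_k(y)$. This set is open. It is nonempty, as is seen by taking $y=0$ and letting the $h_i$ be the squared distances to the vertices of a simplex around zero.

On $V$, all these gradients are nonzero, so every $h_i(y)$ is positive. Define the analytic map

$$\varphi(v)=\big[\eta;u;\sqrt{h_0(y)};\dots;\sqrt{h_k(y)}\big].\tag{12}$$

**Lemma 4.2.** Each $\varphi(v)$ lies in the closures of both $\mathcal E_k^+$ and $\mathcal E_k^-$. As polynomials in $v$, no nonempty subproduct of $h_0,\dots,h_k$ is a square in $\Re(v)$.

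**Proof.** If all radii are increased, then $y$ is interior to all the ellipsoids. On the other hand, there are $\mu_i>0$ with $\sum_i\mu_i\nabla h_i(y)=0$. Thus $y$ is the unique minimizer of $\sum_i\mu_ih_i$. If all radii are decreased, the intersection is therefore empty.

As a polynomial in $\eta_{i1}$, the function $h_i$ has the form $A\eta_{i1}^2+B$ with $A,B\ne0$. It has two distinct roots over an algebraic closure of the field of the remaining variables. No other $h_j$ involves $\eta_{i1}$. Hence a subproduct containing $h_i$ is not a square. □

At $z=\varphi(v)$, the only common point of the ellipsoids lies on all their boundaries. Consequently, the first $k+1$ terms of (11) have zero residuals and multipliers of norm one at $x=0$. So strict complementarity fails here too.

**Lemma 4.3.** Suppose that the radical tests of size $T$ separate $\mathcal E_k^+$ and $\mathcal E_k^-$. Then there are open balls $V'\subset V$ and $\mathcal B\supset\varphi(V')$, and analytic functions $\psi_1,\dots,\psi_r$ on $\mathcal B$, with $r\le T$, such that:

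(i) the squares $\psi_l^2$ are polynomials in $\mathcal O[z]$, computed by a circuit of size $O(T)$;

(ii) $\psi_1+\dots+\psi_r$ vanishes on $\varphi(V')$ but not identically on $\mathcal B$.

**Proof.** Take the test (3) and the ball $V'$ supplied by Lemma 2.2. Delete the terms for which $g_lu_l$ is the zero polynomial. If one of the remaining polynomials $g_lu_l$ vanishes on $\varphi(V')$, take $r=1$ and $\psi_1=g_lu_l$, and shrink $V'$ so that its image lies in a ball.

Otherwise, by analyticity, some $v^0\in V'$ makes all the numbers $(g_lu_l)(\varphi(v^0))$ nonzero. Choose a ball $\mathcal B$ around $\varphi(v^0)$ on which every $u_l$ has a constant nonzero sign. Shrink $V'$ around $v^0$ and put $\psi_l=g_l\sqrt{|u_l|}$. □

We want to detect the relation in (ii) over a finite field. There, the correct signs of the square roots are unknown, and other relations may hold identically. We overcome both difficulties by counting independent short integer relations. Their number does not depend on the signs.

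For $\beta>0$, define

$$W(\beta)=\operatorname{span}_{\mathbb Q}\Big\{\lambda\in\mathbb Z^r:\|\lambda\|\le\beta,\ \sum_l\lambda_l\psi_l\equiv0\text{ on }\mathcal B\Big\}.$$

These spaces increase with $\beta$, and none contains $e_r$. Among the $r+1$ values $\beta=r2^{rj}$, $0\le j\le r$, two consecutive ones must therefore give the same space. Fix $\beta$ and $\kappa$ with

$$r\le\beta\le r2^{r(r-1)},\qquad W(\beta)=W(2^r\beta),\qquad\kappa=\dim W(\beta)<r.\tag{13}$$

We use the following result of Lenstra, Lenstra, and Lovász (Ref. 22, Propositions 1.12 and 1.26). From a basis of a rank-$r$ lattice in $\mathbb Z^r$, one can compute a reduced basis $b_1,\dots,b_r$ in polynomial time. If the lattice contains $j$ independent vectors of norm at most $\beta$, then $b_1,\dots,b_j$ have norm at most $2^{(r-1)/2}\beta$.

The circuit of Lemma 4.3 and the numbers $\beta,\kappa$ are built into the following algorithm. Its input is an odd prime $p$ and a system $q_0,\dots,q_k$ over $\mathbb F_p$.

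**Algorithm 4.1.**

Step 0. Construct the field $\mathbb F$ with $p^{4\cdot\nu!}$ elements. Assign independent uniform values $\bar\xi$ in $\mathbb F_p$ to $\xi$. Choose a root of the specialized minimal polynomial of $\theta$. This defines a homomorphism $\mathcal O\to\mathbb F$.

Step 1. By completing squares in order, write

$$q_i(y)=\sum_{j=1}^k\delta_{ij}\ell_{ij}(y)^2-\delta_{i0},\qquad\delta_{i1},\dots,\delta_{ik}\ne0,\tag{14}$$

where the $\ell_{ij}$ have the form (9), with coefficients $\bar u$. Reject if a pivot is zero. Choose square roots $\bar\eta_{ij}$ of $\delta_{ij}$ and $\bar\rho_i$ of $\delta_{i0}$. Set $\bar z=[\bar\eta;\bar u;\bar\rho]$.

Step 2. Evaluate each polynomial $\psi_l^2$ at $\bar z$, and choose a square root $\bar\psi_l\in\mathbb F$ of its value.

Step 3. Compute a reduced basis of the lattice

$$\mathcal L=\Big\{\lambda\in\mathbb Z^r:\sum_l\lambda_l\bar\psi_l=0\text{ in }\mathbb F\Big\}.$$

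Step 4. Accept if its first $\kappa+1$ vectors have norm at most $2^r\beta$. Otherwise, reject.

The image of $\mathcal O$ and the entries of $\bar z$ lie in the subfield of degree $2\cdot\nu!$. Thus all the required square roots exist in $\mathbb F$. The lattice contains $p\mathbb Z^r$, and a basis is found by linear algebra over $\mathbb F_p$. With standard randomized root finding, the expected bit complexity is polynomial in $T$ and $\log p$.

The representation (14) is unique when it exists. Its existence depends only on the quadratic part of $q_i$. Counting the representations shows that, under either distribution, Step 1 succeeds with probability

$$(1-1/p)^{k(k+1)}.\tag{15}$$

In the next two proofs, we use the fact that a homomorphism from a ring into an algebraically closed field extends to every integral extension of that ring.

**Proposition 4.1.** If the system has a zero $\bar y\in\mathbb F_p^k$ and Step 1 succeeds, then Algorithm 4.1 accepts.

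**Proof.** By (14), the values $\bar y,\bar\eta,\bar u,\bar\rho$ define a homomorphism from

$$\mathcal A=\mathcal O[v,\rho]/(\rho_0^2-h_0,\dots,\rho_k^2-h_k)$$

to $\mathbb F$. By Lemmas 2.3 and 4.2, $\mathcal A$ is a ring of analytic functions on $V'$. The functions $\psi_l\circ\varphi$ have their squares in $\mathcal A$. So the homomorphism extends to the ring that they generate over $\mathcal A$, with values in $\overline{\mathbb F}$. It sends $\psi_l\circ\varphi$ to $\sigma_l\bar\psi_l$ for some signs $\sigma_l$.

Choose $\kappa$ independent integer relations of norm at most $\beta$ that span $W(\beta)$. They hold among the functions $\psi_l\circ\varphi$. By Lemma 4.3(ii), so does the relation $e_r$, which lies outside $W(\beta)$ and has norm at most $\beta$.

Multiplying the coordinates of these vectors by the signs $\sigma_l$ gives $\kappa+1$ independent vectors in $\mathcal L$ of norm at most $\beta$. Hence Step 4 accepts. □

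**Proposition 4.2.** There is a constant $C$ with the following property. For all but at most $2^{CT^3}$ odd primes $p$, Algorithm 4.1 accepts a random system with probability at most $2^{CT^3}/(p-1)$.

**Proof.** Let $\mathcal N$ be the set of $\lambda\in\mathbb Z^r\setminus W(\beta)$ with $\|\lambda\|\le2^r\beta$. It has at most $2^{O(T^3)}$ elements. By (13), the function $\sum_l\lambda_l\psi_l$ is nonzero for each $\lambda\in\mathcal N$. Write

$$\prod_{\sigma\in\{-1,1\}^r}\Big(X-\sum_l\sigma_l\lambda_l\psi_l\Big)=X^jG_\lambda(X),\qquad D_\lambda:=G_\lambda(0)\ne0.\tag{16}$$

The coefficients are integer polynomials in the $\psi_l^2$, so they belong to $\mathcal O[z]$. Since the analytic functions on $\mathcal B$ form an integral domain,

$$G_\lambda\Big(\sum_l\lambda_l\psi_l\Big)=0.\tag{17}$$

Put $D=\prod_{\lambda\in\mathcal N}D_\lambda$. We claim that acceptance implies $D(\bar z)=0$.

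Extend evaluation at $\bar z$ from $\mathcal O[z]$ to $\mathcal O[z][\psi_1,\dots,\psi_r]$. The extension sends each $\psi_l$ to $\pm\bar\psi_l$. After the corresponding sign changes, the vectors in Step 4 become $\kappa+1$ independent relations among the images of the $\psi_l$. At least one of them, say $\lambda$, is outside $W(\beta)$ and hence belongs to $\mathcal N$. Applying the homomorphism to (17) gives $D_\lambda(\bar z)=0$. This proves the claim.

Next, we bound $D$. Say that an integer polynomial has *weight* at most $H$ if its degree is at most $H$ and the absolute values of its coefficients sum to at most $2^H$. Such bounds add under multiplication. Each $\psi_l^2$ is represented by a polynomial in $\xi,\theta,z$ of weight $2^{O(T)}$.

As polynomials in the $\psi_l^2$, the coefficients in (16) have degree at most $2^r$ and absolute coefficient sum at most $(1+\|\lambda\|_1)^{2^r}$. Therefore, $D_\lambda$ has a representative of weight $2^{O(T)}$, and $D$ has one of weight $2^{O(T^3)}$.

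Let $D^*\in\mathbb Z[\xi,z]$ be the determinant of multiplication by $D$ on the free $\mathbb Z[\xi,z]$-module $\mathcal O[z]$. It is nonzero because $\mathcal O[z]$ is a domain. It is a multiple of $D$ by the Cayley–Hamilton theorem. Reduction by the fixed minimal polynomial of $\theta$ and expansion of a $\nu\times\nu$ determinant increase the weight by only a constant factor. Thus $D^*$ has weight $2^{O(T^3)}$.

Discard the primes dividing one fixed nonzero coefficient of $D^*$. There are at most $2^{O(T^3)}$ of them. For any other prime, multiply together the polynomials obtained from $D^*$ by all sign changes of the $(k+1)^2$ variables $\eta,\rho$. The product is even in each of these variables. It is therefore a polynomial $\widehat D(\xi,\delta,u)$, nonzero modulo $p$. Its degree is $2^{O(T^3)}$, because $T\ge(k+1)^2$.

Acceptance implies $\widehat D(\bar\xi,\delta,\bar u)=0$. For a random system, conditional on the success of Step 1, these arguments are independent and uniform in $\mathbb F_p$ or $\mathbb F_p\setminus\{0\}$. The Schwartz–Zippel bound completes the proof. □

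The two propositions give the second main result.

**Theorem 4.1.** Assume (H4). Then no oracle machine answers (Q1) for problem (1) in a number of steps polynomial in $m,n,d$. The same holds for (Q2), and for deciding whether $k+1$ ellipsoids in $\Re^k$ have a common point in a number of steps polynomial in $k$.

**Proof.** Suppose that such a machine exists. By Lemmas 4.1 and 2.1, radical tests of polynomial size $T$ separate $\mathcal E_k^+$ and $\mathcal E_k^-$. Choose an integer $c$ such that $T^3=o(k^c)$, and let $p$ be a random prime with $b=k^c$ bits. There are $\Omega(2^b/b)$ such primes.

By Proposition 4.1 and (15), Algorithm 4.1 accepts a planted system with probability $1-o(1)$. By Proposition 4.2, it accepts a random system with probability $o(1)$. Stop the algorithm after $k$ times the bound on its expected running time, and fix its random choices by averaging. This gives polynomial-size Boolean circuits with advantage $1-o(1)$, contrary to (H4). □

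## 5. Quadratic Convergence

Quadratic convergence corresponds to a cost proportional to $\log\log(1/\epsilon)$. Renegar (Ref. 23) showed that this dependence is necessary for approximating polynomial zeros. A decision problem behaves differently, since its cost in fixed dimensions is bounded independently of $\epsilon$. We show that, under the hypotheses of Section 3, the dependence persists up to a superpolynomial threshold.

For $0<\epsilon<1/4$, let $S_{k,\epsilon}^\pm$ consist of the points of $S_k^\pm$ satisfying

$$\alpha\in[3/4,4/3]^k,\qquad w\in[1,2]^k,\qquad t\le4k+1,\qquad|t-\Lambda(\alpha,w)|\ge\epsilon.$$

Newton's iteration for the $k$ square roots distinguishes these sets in $O(k\log\log(k/\epsilon))$ operations.

In this section, all constants are rational, so that $\mathcal O=\mathbb Z$. Let $\mu(k)$ be the least size of a circuit computing a nonzero multiple of $P_k$.

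**Proposition 5.1.** There is an absolute constant $c>0$ such that, if the arithmetic tests of size $T$ separate $S_{k,\epsilon}^+$ and $S_{k,\epsilon}^-$, then

$$T\ge\min\{\mu(k),\,c\log\log(1/\epsilon)\}.$$

**Proof.** Suppose that $T<\mu(k)$. Substitute

$$\alpha_j=(s_j-s_j^{-1})/2,\qquad t=\sum_jw_j(s_j+s_j^{-1})/2,\qquad s_j\in[2,3].$$

This parametrizes the boundary $t=\Lambda(\alpha,w)$. By Lemma 3.2, every nonzero test remains nonzero. After multiplication by $(s_1\cdots s_k)^{2^T}$, it is a polynomial of degree at most $(k+2)2^T$.

There are $2^{O(T^2)}$ tests. Hence a grid with denominator $2^{O(T^2)}$ contains a point $(s,w)$, with distinct $s_j$, at which no nonzero test vanishes. The coordinates of the corresponding point $[\alpha;w;t_0]$ have a common denominator $\Delta=2^{O(T^3)}$. Every nonzero test has absolute value at least $\Delta^{-2^T}$ there.

For $|t-t_0|\le1$, the derivative of a test with respect to $t$ has absolute value at most $2^T(8k+2)^{2^T}$. So, for a sufficiently large integer $C$, all tests have the same signs at the two rational points with

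$$t=t_0\pm2^{-2^{CT}}.$$

Separation therefore requires $\epsilon>2^{-2^{CT}}$. □

**Theorem 5.1.** Assume one of (H1), (H2), (H3). Let $g(u)=u^{o(1)}$ as $u\to\infty$, and let $a$ be a constant. Then no machine with rational constants distinguishes $S_{k,\epsilon}^+$ from $S_{k,\epsilon}^-$, for all $k$ and $\epsilon$, in $O(k^a g(\log\log(1/\epsilon)))$ steps. This holds even if the machine may depend on $k$ and $\epsilon$, provided that its constants come from a fixed finite set.

**Proof.** For large $k$, choose $\epsilon$ so that $c\log\log(1/\epsilon)=\mu(k)$. Lemma 2.1 and Proposition 5.1 give

$$\mu(k)=O\big(k+k^ag(\mu(k)/c)\big)=O\big(k+k^a\sqrt{\mu(k)}\big).$$

Thus $\mu(k)$ is polynomially bounded. By Proposition 3.1 and Lemma 3.3, this contradicts each of the three hypotheses. □

By Lemma 3.1, the same bound applies to (Q1) and (Q2) on the corresponding planar instances.

## 6. Conic Feasibility

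**Theorem 6.1.** Consider feasibility for systems of convex quadratic inequalities, for second-order cone programs, and for semidefinite programs.

(i) Under any one of (H1), (H2), (H3), none of these problems belongs to $\mathrm P_\Re$. This holds even for semidefinite programs with diagonal blocks of order at most two.

(ii) Under (H4), none of them has a polynomial algorithm on an oracle machine.

**Proof.** (i) The convex system

$$y_j^2\le1+\alpha_j^2,\quad j=1,\dots,k,\qquad\sum_jw_jy_j\ge t$$

is feasible exactly when $t\le\Lambda(\alpha,w)$. Its quadratic inequalities are equivalent to

$$\begin{bmatrix}1&y_j\\y_j&1+\alpha_j^2\end{bmatrix}\succeq0,$$

and also to $\|[2y_j;\alpha_j^2]\|\le2+\alpha_j^2$. A polynomial algorithm for any of the three problems would therefore give arithmetic tests of polynomial size separating $S_k^+$ and $S_k^-$. The proof of Theorem 3.1 excludes this.

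(ii) Each constraint (10) is a convex quadratic inequality. It has the second-order cone form $\|b_i(y)\|\le\rho_i$, where $b_i(y)=[\eta_{i1}\ell_{i1}(y);\dots;\eta_{ik}\ell_{ik}(y)]$. It is also equivalent to

$$\begin{bmatrix}\rho_iI_k&b_i(y)\\b_i(y)^T&\rho_i\end{bmatrix}\succeq0.$$

Apply Theorem 4.1. □

**Remark 6.1.** Our proofs bound the size of an individual test and do not restrict the number of tests used. The superpolynomial bounds therefore also hold for machines that guess polynomially many bits.

They hold as well with an oracle for linear feasibility. By the Farkas lemma and Cramer's rule, its answer is determined by the signs of the minors of its data, and these have division-free circuits of polynomial size (Ref. 24). Under the stated hypotheses, there is thus no polynomial real-number reduction from these conic problems to linear feasibility.

## 7. Conclusions

Under any one of (H1)–(H3), exact optimality for the planar ESFL problem, and feasibility for second-order cone and semidefinite programs, require superpolynomially many operations in the BSS model. Under (H4), the general MSN problem and these feasibility problems remain hard when sums of square roots can be compared exactly. Strict complementarity can be dispensed with for quadratic convergence, as shown in Ref. 4. Under these hypotheses, its failure is still an obstacle to exact decision in polynomially many operations.

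Two questions remain. One is whether the hypotheses can be replaced by a worst-case Boolean assumption, such as $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. The other is whether Theorem 4.1 extends to machines that store square roots and use them in later arithmetic. Our proof does not cover that model, because it relies on each test being linear in the square roots.
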